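\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\RR}{\mathcal{R}_{n,N}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\ind}{\mathbf{1}}
\allowdisplaybreaks

\title{Exact minimax rates and limits of identification for copulas\\
and the lower-tail Spearman's rho curve}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how much the ranks of $n$ observations can reveal about a copula and about its lower-tail Spearman's rho curve $p\mapsto\rho(p)$. Suppose that $N$ independent samples of size $n$ share an arbitrary bivariate copula but have unrelated continuous margins, and let $L=\min\{n,\log(eN)\}$. We prove that the minimax risk for the copula, in the supremum norm, is of exact order $(nL)^{-1/2}$. For $\rho(p)$ we find the exact order at every threshold; when $p\le1/2$, it is $\min\{1,(Nnp)^{-1/2}+(npL)^{-1}\}$. The constants are absolute, and no relation among $n$, $N$ and $p$ is imposed. Thus the curve can be estimated at thresholds below $1/n$, without any tail model, precisely when $npL\to\infty$. The final barrier $n^{-2}$ is a failure of identification: we construct two copulas with exactly the same law of the $n$ ranks, one comonotone on $[0,(2n)^{-2}]^2$ and the other without mass there. It follows that the rank law determines a copula to within exact order $1/n$, and that the least worst-case bias of a rank estimator of $\rho(p)$, $p\le1/2$, is of order $\min\{1,(n^2p)^{-1}\}$. The optimal estimators invert the Bernstein operator. The lower bounds come from translating a periodic pattern under an analytic or band-limited density.
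\end{abstract}

\section{Introduction}

Rank-based measures of concordance describe dependence without reference to the margins. The two classical ones, Spearman's rho and Kendall's tau, also have exactly unbiased rank estimators, based on three and two observations, respectively \cite{Hoeffding}. Estimates from many portfolios, hospitals or years can therefore be averaged with no loss in rate, however small the samples and however different their margins. It is natural to ask whether this remains possible when the target is dependence in a tail, or the whole dependence structure.

Let $(U,V)$ have copula $C$, and write $\Pi(u,v)=uv$ and $M(u,v)=\min(u,v)$. The lower-tail Spearman's rho of Schmid and Schmidt \cite{SS} is
\begin{equation}\label{eq:rho}
\rho_C(p)=\frac{T_C(p)-p^4/4}{D(p)},\qquad
T_C(p)=\int_{[0,p]^2}C(u,v)\,\rd u\,\rd v=\EE\{(p-U)_+(p-V)_+\},
\end{equation}
where $p\in(0,1]$ and $D(p)=p^3/3-p^4/4$. Lyu, Ouimet and Susam \cite{LOS} estimate this curve with the empirical Bernstein copula, a family that contains the empirical beta copula \cite{SST}. They obtain Gaussian and bootstrap limits for $p$ bounded away from zero, under a condition that makes the bias negligible. In their simulations, smoothing bias can destroy coverage at small thresholds. They suggest bias correction, and they leave open both the regime $p\downarrow0$ and the study of a Kendall-type curve. Behind these issues lies a question that does not depend on the smoother: how much of the bias can be removed, at what cost in variance, and how far into the tail?

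We answer it in the setting where bias is decisive. There are $N$ independent samples of size $n$, with one copula and $2N$ arbitrary continuous margins. This is an incidental-parameter problem in the sense of Neyman and Scott \cite{NS}. Existing results on pooling for copulas model the margins or require them to vary smoothly with a covariate \cite{GOV,PS}. Recent theory for empirical tail dependence functions \cite{BCEV,CDG} treats a single sample and thresholds with $np$ large.

As $N\to\infty$, the problem becomes one of identification from the law of the ranks, that is, from the frequencies of permutation patterns of length $n$; see \cite{BG} for their use in copula inference. These laws, for all $n$ together, determine the copula \cite{HKMRS}. For a single $n$, the accuracy of the empirical copula shows that they determine it to within $O(n^{-1/2})$. The corresponding problem for monotone paths and their iterated integrals is studied in \cite{CDNX}. Its discrete version asks for the reconstruction of a binary word of length $\ell$ from its subsequences of length $n$. There, $n$ of order $\sqrt\ell$ suffices \cite{KR}, while the indistinguishable words of Dud\'ik and Schulman \cite{DS} have length $\exp\{O(\log^2n)\}$.

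The closest statistical results concern binomial mixtures. From $N$ counts with $n$ trials each, the mixing law can be estimated at the rates $1/n$ and $(n\log N)^{-1/2}$ in suitable ranges of $N$ \cite{TKV,VKVK}. Our upper bounds follow the principle, used there and earlier in \cite{LNS,CL}, of estimating a polynomial approximation without bias. Extrapolation by a logarithmic factor also occurs in the prediction of unseen species \cite{OSW}. Lower bounds in those problems are obtained by matching moments, because the law of the data is linear in the mixing law. That argument is unavailable here. The rank law has $n!$ entries, each a polynomial of degree $n$ in the copula, and an estimator may exploit their nonlinear terms.

The contribution of this paper is to determine the minimax risk, up to absolute constants, for the copula and for the curve, for all $n\ge3$, $N$ and $p$. The main new ingredient is an explicit construction of distant copulas whose rank laws are equal or exponentially close. Shifting an alternating pattern by half a period under a smooth envelope was used by Rivkin, Valiant and Valiant \cite{RVV} to obtain approximate indistinguishability in a trace reconstruction problem. We use a band-limited density to make the equality exact, and a signed extension of that density to move the discrepancy into the corner of the square. We are not aware of earlier uses of these two steps.

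Section~\ref{sec:est} constructs the estimators and states the minimax theorems. Section~\ref{sec:id} treats identification and bias correction, and Section~\ref{sec:end} lists some remaining questions. All proofs are in Appendix~\ref{app}. The letters $c$ and $K$ denote positive absolute constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Kb$.

\section{Estimation of the copula and of the lower-tail Spearman's rho function}\label{sec:est}

Let $n\ge3$ and $N\ge1$. For $s=1,\ldots,N$, we observe $n$ independent pairs with distribution function $C\{F_s(x),G_s(y)\}$, and the samples are independent. The minimax risk for a functional $\theta(C)$ is
\[
\RR(\theta)=\inf_{\widehat\theta}\ \sup_{C,\,F_1,G_1,\ldots,F_N,G_N}\EE|\widehat\theta-\theta(C)|.
\]
The supremum is over all copulas and all continuous margins. The infimum is over all estimators, whether or not they are based on ranks. For $\theta(C)=C$, the absolute value is replaced by the supremum norm.

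\subsection{The Bernstein-inversion estimator}

Consider one sample $(X_i,Y_i)$, $i\le n$, with probability transforms $(U_i,V_i)$. Put $m=\lfloor n/3\rfloor$ and, for $i\le m$, define
\[
R_i^X=\#\{m<j\le2m:X_j<X_i\},\qquad R_i^Y=\#\{2m<j\le3m:Y_j<Y_i\}.
\]
Given $(U_i,V_i)$, these counts are independent binomial variables with parameters $(m,U_i)$ and $(m,V_i)$. Every polynomial $Q$ of degree at most $m$ has a unique expansion $Q=\sum_{k=0}^m\alpha_Q(k)P_{k,m}$, where $P_{k,m}(x)=\binom mkx^k(1-x)^{m-k}$. Consequently,
\begin{equation}\label{eq:unbiased}
\widehat\theta(Q,\widetilde Q)=\frac1m\sum_{i=1}^m\alpha_Q(R_i^X)\,\alpha_{\widetilde Q}(R_i^Y)
\quad\text{satisfies}\quad
\EE\widehat\theta(Q,\widetilde Q)=\EE\{Q(U)\widetilde Q(V)\}.
\end{equation}
We choose the polynomials by means of a kernel of Jackson type.

\begin{proposition}\label{prop:kernel}
There is an absolute constant $K_1\ge1$ with the following property. For every integer $d\ge2$, there exist $\varepsilon_d\in[0,K_1d^{-2}]$ and random variables $\xi_u$, $u\in[0,1]$, whose densities on $[0,1]$ are polynomials of degree at most $d-2$, such that
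\[
\EE\xi_u=u+\varepsilon_d(1/2-u),\qquad \EE(\xi_u-u)^2\le K_1(ud^{-2}+d^{-4}).
\]
\end{proposition}

Fix $L\in[1,n]$ and let $d=\lfloor c_0\sqrt{nL}\rfloor$, where $c_0$ is the absolute constant chosen in Lemma~\ref{lem:coef}. The estimator of the copula is
\[
\widehat C_L(u,v)=\widehat\theta(I_u,I_v),\qquad I_u(x)=\PP(\xi_u>x),
\]
with the convention $\widehat C_L=\Pi$ if $d<2$. For the curve, define polynomials $Q_p$ on $[0,1]$ by
\[
Q_p(x)=\begin{cases}
0,&0\le p\le1/2,\ pd^2<K_1,\\
\EE(\xi_u-x)_+,&0\le p\le1/2,\ pd^2\ge K_1,\\
p-x+Q_{1-p}(1-x),&1/2<p\le1.
\end{cases}
\]
In the second case, $u\in[0,p]$ is chosen so that $\EE\xi_u=p$, which is possible because $\varepsilon_d\le p\le1/2$. Set
\[
\widehat\rho_L(p)=\frac{\widehat\theta(Q_p,Q_p)-p^4/4}{D(p)},\qquad
b_L(p)=\min\Big\{(1-p)^2,\ \frac{1-p}{npL}\Big\}.
\]

\begin{proposition}[Bias and variance]\label{prop:bv}
For every copula $C$, every $L\in[1,n]$ and every $p\in(0,1]$, we have $\|\EE\widehat C_L-C\|_\infty\le K(nL)^{-1/2}$ and
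\[
|\EE\widehat\rho_L(p)-\rho_C(p)|\le Kb_L(p),\qquad
\{\Var\,\widehat\rho_L(p)\}^{1/2}\le K\{(np)^{-1/2}+e^{L/4}b_L(p)\}.
\]
\end{proposition}

Increasing $L$ reduces the bias polynomially and inflates the variance bound exponentially. The next results show that this exchange cannot be improved.

\subsection{Minimax properties}

In this subsection,
\[
L=\min\{n,\log(eN)\},
\]
and the estimators above are averaged over the $N$ samples. We also consider the Kendall-type analogue of \eqref{eq:rho},
\[
\tau_C(p)=\frac{\int_{[0,p]^2}C\,\rd C-p^4/4}{p^2/2-p^4/4},
\]
which equals $0$ at $\Pi$, equals $1$ at $M$, and is Kendall's tau when $p=1$.

\begin{theorem}[Minimax risk for the copula]\label{thm:copula}
For all $n\ge3$ and $N\ge1$,
\[
\RR(C)\asymp\frac1{\sqrt{nL}}.
\]
For each fixed $p\in(0,1/2]$, the risks for $C(p,p)$ and for $\tau_C(p)$ are of the same order, with constants depending on $p$.
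\end{theorem}

With common margins, the pooled empirical copula would have error $O\{(Nn)^{-1/2}\}$. With unrelated margins, $N$ samples are worth only about $\log N$ samples, and never more than about $n$. The lower bound for $\RR(C)$ already holds for copulas of the generalized Farlie--Gumbel--Morgenstern form $uv+g(u)v(1-v)$, with densities bounded by $2$, that satisfy the condition on partial derivatives imposed in \cite{LOS}.

\begin{theorem}[Minimax risk for the curve]\label{thm:curve}
For all $n\ge3$, $N\ge1$ and $p\in(0,1]$,
\[
\RR\{\rho(p)\}\asymp\min\Big\{1,\frac1{\sqrt{Nnp}}\Big\}+\min\Big\{(1-p)^2,\frac{1-p}{npL}\Big\}.
\]
In particular, along any sequence with $p\le1/2$, uniformly consistent estimation of $\rho(p)$ is possible if and only if $npL\to\infty$.
\end{theorem}

The second term vanishes at $p=1$, in agreement with the classical unbiased estimator. At a fixed $p<1$, the rate $(Nn)^{-1/2}$ is attainable exactly when $N=O(n\log^2n)$. At a fixed $p\le1/2$ and for larger $N$, the risk for the Spearman curve is of the order of the square of the risk for the Kendall curve. The choice between these two local measures therefore has a statistical consequence, beyond the difference in tractability noted in \cite{LOS}.

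Theorem~\ref{thm:curve} also covers $np\to0$. A typical sample then contains no observation in $[0,p]^2$, and values from different samples cannot be compared. The curve is nevertheless estimable, with no assumption of regular variation, provided that both $n$ and $\log N$ are large relative to $1/(np)$.

\section{Identification and the limits of bias correction}\label{sec:id}

Let $\PP_{n,C}$ denote the joint law of the marginal ranks in one sample of size $n$, and let $\TV$ denote total variation distance.

\begin{theorem}[What the rank law determines]\label{thm:id}
Let $n\ge3$.
\begin{itemize}
\item[(a)] There are copulas $C_+$ and $C_-$ with $\PP_{n,C_+}=\PP_{n,C_-}$ such that $C_+=M$ and $C_-=0$ on $[0,(2n)^{-2}]^2$.
\item[(b)] For every $p\in(0,1]$,
\[
\sup\{|\rho_C(p)-\rho_{C'}(p)|:\PP_{n,C}=\PP_{n,C'}\}\asymp\min\Big\{(1-p)^2,\frac{1-p}{n^2p}\Big\}.
\]
\item[(c)] For every $\epsilon\in[0,1/2]$, with $\log(e/0)=\infty$,
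\[
\sup\{\|C-C'\|_\infty:\TV(\PP_{n,C},\PP_{n,C'})\le\epsilon\}\asymp\big[n\min\{n,\log(e/\epsilon)\}\big]^{-1/2}.
\]
\end{itemize}
\end{theorem}

By part (c), the frequencies of patterns of length $n$ determine a copula to within exact order $1/n$. By part (b), the side of the square in part (a) is optimal up to a constant factor. The copulas in (a) arise from two binary words of total length one, with countably many runs of real lengths. The words begin with different letters, for a length of order $n^{-2}$, and have the same subsequence frequencies up to length $n$. For such words, the square-root bound of \cite{KR} has the right order. The construction does not give integer run lengths, so it does not settle the discrete problem.

We now return to a single sample.

\begin{corollary}[Limits of bias correction]\label{cor:bias}
Let $n\ge3$ and $p\in(0,1/2]$, and take worst cases over all copulas.
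\begin{itemize}
\item[(a)] The least worst-case bias of a rank estimator is of exact order $1/n$ for $C$, in the supremum norm, and of exact order $\min\{1,(n^2p)^{-1}\}$ for $\rho(p)$.
\item[(b)] Suppose that $np\ge2$, and let $\kappa$ be a sufficiently large constant. Among rank estimators of $\rho(p)$ whose variance never exceeds $\kappa/(np)$, the least worst-case bias is of exact order $1/\{np\log(np)\}$, with constants depending on $\kappa$.
\end{itemize}
\end{corollary}

For comparison, the analysis in \cite{LOS} works with a smoothing bias $O(1/m)$ at fixed $p$ and degree $m$, which is $O(1/n)$ for the empirical beta copula. A factor $\log n$ can thus be gained with no change in the order of the variance. A factor $n$ can be gained if variance is ignored, and no more.

\section{Summary and outlook}\label{sec:end}

Ranks from $N$ samples of size $n$ resolve an arbitrary copula at the scale $(nL)^{-1/2}$, and its lower tail down to the threshold $1/(nL)$, where $L=\min\{n,\log(eN)\}$. Inverting the Bernstein operator attains both limits. No other procedure improves on them by more than a constant factor, even if it uses the original observations.

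The results concern orders of magnitude. The constant $c_0$ supplied by the proof is small, and we have not studied numerical performance. Sharp constants remain open, as do the rates over classes of copulas with uniformly bounded higher derivatives. It would also be interesting to know whether the words behind Theorem~\ref{thm:id}(a) have discrete counterparts of polynomial length.

\appendix
\section{Proof of the main results}\label{app}

Throughout, $r=\min(p,1-p)$. We use repeatedly that
\begin{equation}\label{eq:b}
D(p)\asymp p^3,\qquad b_L(p)\asymp(r/p)^2\min\{1,(nrL)^{-1}\}.
\end{equation}

\subsection{Upper bounds}

\begin{proof}[Proof of Proposition~\ref{prop:kernel}]
Let $j=\lfloor(d+2)/4\rfloor\asymp d$. The formula $q(\cos\vartheta)=\{\sin(j\vartheta/2)/\sin(\vartheta/2)\}^8$ defines a polynomial of degree $4(j-1)\le d-2$. Let $\mathbf e\in\mathbb R^3$ be a unit vector with $e_3=1-2u$. Draw $\mathbf z$ from the unit sphere with density proportional to $q(\mathbf z\cdot\mathbf e)$, and put $\xi_u=(1-z_3)/2$. Surface measure is uniform in $z_3$ and in the longitude. Averaging over the longitude removes the odd powers of $(1-z_3^2)^{1/2}$, so $\xi_u$ has a polynomial density of degree at most $d-2$.

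Let $\vartheta$ be the angle between $\mathbf z$ and $\mathbf e$. Its density is proportional to $q(\cos\vartheta)\sin\vartheta$. Since $q(\cos\vartheta)\le K\min(j,1/\vartheta)^8$ everywhere and $q(\cos\vartheta)\ge cj^8$ for $\vartheta\le1/j$, we have $\EE\vartheta^4\le Kd^{-4}$. By symmetry, $\EE\mathbf z=(1-\varepsilon_d)\mathbf e$, where $\varepsilon_d=\EE(1-\cos\vartheta)\le Kd^{-2}$. This gives the mean. Finally, $\sqrt{\xi_u}$ and $\sqrt u$ are the sines of half the polar angles of $\mathbf z$ and $\mathbf e$, so they differ by at most $\vartheta/2$. Hence $|\xi_u-u|\le\sqrt u\,\vartheta+\vartheta^2/4$, which gives the second moment.
\end{proof}

The next lemma bounds Bernstein coefficients without any polynomial factor in $m$. This is what allows us to treat every value of $N$. Write
\[
\mathcal AQ=-\{x(1-x)Q'\}',\qquad g^\beta(k)=(m+1)\int_0^1g(x)P_{k,m}(x)\,\rd x.
\]

\begin{lemma}\label{lem:coef}
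If $c_0$ is a sufficiently small absolute constant, then $d\le m$ and, with $\Gamma=e^{L/108}$, every polynomial $Q$ of degree at most $d$ satisfies
\begin{gather*}
\max_k|\alpha_Q(k)|\le\Gamma\|Q\|_\infty,\qquad
\sum_{k=1}^m|\alpha_Q(k)-\alpha_Q(k-1)|\le\Gamma\|Q'\|_1,\\
\sum_{k=0}^m|\alpha_Q(k)-Q^\beta(k)|\le\Gamma\|\mathcal AQ\|_1.
\end{gather*}
\end{lemma}

\begin{proof}
We may assume $d\ge1$. The Markov and Bernstein inequalities state that $\|Q'\|_q$ and $\|x(1-x)Q''\|_q$ are at most $Kd^2\|Q\|_q$ for $q\in\{1,\infty\}$; see \cite[Chapter~8]{DT}. Also, $(\mathcal AQ)'=-x(1-x)Q'''-2(1-2x)Q''+2Q'$. Hence there is an absolute $K_0\ge1$ such that $\|\mathcal AQ\|\le K_0d^2\|Q\|$, where $\|Q\|$ stands for any of $\|Q\|_\infty$, $\|Q\|_1$ and $\|Q'\|_1$. Choose $c_0$ with $10K_0c_0^2\le1/108$. As $m\ge n/5$ and $L\le n$, we obtain $2K_0d^2/m\le L/108$ and $2K_0d^2\le m^2$.

Consider the Bernstein--Durrmeyer operator $\mathcal M_mg=\sum_kg^\beta(k)P_{k,m}$. The Legendre polynomial of degree $i\le m$ on $[0,1]$ is an eigenfunction of $\mathcal A$ with eigenvalue $i(i+1)$, and of $\mathcal M_m$ with eigenvalue $m!\,(m+1)!/\{(m-i)!\,(m+i+1)!\}$ \cite{Der}. Thus, on polynomials of degree at most $d$, the operators $\mathcal M_j$, $j\ge m$, are invertible, commute with $\mathcal A$, and tend to the identity. Comparing eigenvalues gives a form of the recurrence in \cite{BX}:
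\begin{equation}\label{eq:rec}
\mathcal M_{j-1}^{-1}-\mathcal M_j^{-1}=\frac{\mathcal A\mathcal M_{j-1}^{-1}}{j(j+1)},\qquad j>m.
\end{equation}
It follows that
\[
\|\mathcal M_{j-1}^{-1}Q\|\le\Big\{1-\frac{K_0d^2}{j(j+1)}\Big\}^{-1}\|\mathcal M_j^{-1}Q\|\le\exp\Big\{\frac{2K_0d^2}{j(j+1)}\Big\}\|\mathcal M_j^{-1}Q\|.
\]
Iteration gives $\|\mathcal M_j^{-1}Q\|\le\Gamma\|Q\|$ for all $j\ge m$. Put $g=\mathcal M_m^{-1}Q$. Summing \eqref{eq:rec} over $j>m$ now gives $\|g-Q\|_1\le\Gamma\|\mathcal AQ\|_1/(m+1)$.

By definition, $\alpha_Q=g^\beta$. Since $g^\beta(k)$ is the mean of $g$ at the $(k+1)$th smallest of $m+1$ uniform variables, the sequence $g^\beta$ is bounded by $\|g\|_\infty$ and has total variation at most $\|g'\|_1$. Moreover, $\sum_k|(g-Q)^\beta(k)|\le(m+1)\|g-Q\|_1$. The three inequalities follow.
\end{proof}

For $0\le k,l\le m+1$, let $H(k,l)=m^{-1}\#\{i\le m:R_i^X<k,\ R_i^Y<l\}$, and let $\overline H$ be its average over the $N$ samples. For a sequence $\alpha$ on $\{0,\ldots,m\}$, put $\alpha(m+1)=0$ and $\nabla\alpha(k)=\alpha(k-1)-\alpha(k)$. Summation by parts gives
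\begin{equation}\label{eq:parts}
\frac1m\sum_{i=1}^m\alpha(R_i^X)\widetilde\alpha(R_i^Y)=\sum_{k,l=1}^{m+1}\nabla\alpha(k)\,\nabla\widetilde\alpha(l)\,H(k,l).
\end{equation}

\begin{lemma}\label{lem:H}
For every copula, $\Var\,H(k,l)\le2(k+l)/m^2$ and
\[
\EE\max_{k,l}|\overline H(k,l)-\EE H(k,l)|\le Km^{-1/2}N^{-1/27}.
\]
\end{lemma}

\begin{proof}
Let $U_{(k)}$ be the order statistics of $U_{m+1},\ldots,U_{2m}$, and let $V_{(l)}$ be those of $V_{2m+1},\ldots,V_{3m}$, with the values $0$ and $1$ at the indices $0$ and $m+1$. These two vectors are independent. Given them, $mH(k,l)$ is binomial with success probability $C(U_{(k)},V_{(l)})\le U_{(k)}$. Since $C$ is $1$-Lipschitz in each argument, the Efron--Stein inequality gives
\[
\Var\,H(k,l)\le m^{-1}\EE U_{(k)}+\Var\,U_{(k)}+\Var\,V_{(l)}\le2(k+l)/m^2.
\]

Now condition on these order statistics in all $N$ samples. Then $\overline H$ records the quadrant frequencies of $Nm$ independent points. By symmetrization and the entropy bound for Vapnik--Chervonenkis classes \cite[Sections~2.2, 2.3 and~2.6]{VW}, which do not need identical distributions, its expected maximal deviation from its conditional mean is at most $K(Nm)^{-1/2}$. It remains to control the centered average of $N$ copies of $C(U_{(k)},V_{(l)})$.

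Let $Z(k)=U_{(k)}-k/(m+1)$, and define $\widetilde Z(l)$ from $V_{(l)}$ in the same way. For an integer $J\ge2$, put $h=\lfloor(m+1)/J\rfloor$. Divide $\{0,\ldots,m+1\}$ into at most $J$ intervals with at most $h+1$ elements, and let $k^*$ be the first element of the interval containing $k$. The sequence $Z(k)/(m+1-k)$ is a martingale, and beta moments give $\EE Z(k)^4\le Kk^2/m^4$. Doob's inequality and the exchangeability of spacings yield
\[
\EE\max_k|Z(k)-Z(k^*)|^4\le KJh^2/m^4\le K/(Jm^2).
\]
Extend $C$ to $\mathbb R^2$ as a distribution function. At an expected uniform cost $Km^{-1/2}J^{-1/4}$, we may therefore replace $C(U_{(k)},V_{(l)})$ by
\[
C\{k/(m+1)+Z(k^*),\ l/(m+1)+\widetilde Z(l^*)\}.
\]
This is a $\sqrt{2/m}$-Lipschitz function of the vector $\sqrt m\,(Z(k^*),\widetilde Z(l^*))$, whose fourth moment is bounded by an absolute constant. For such a law on $\mathbb R^2$, the expected Wasserstein distance $W_1$ to the empirical measure of $N$ draws is at most $KN^{-1/2}\log(1+N)\le KN^{-1/3}$ \cite[Theorem~1]{FG}. There are at most $J^2$ pairs $(k^*,l^*)$. The total is thus at most $Km^{-1/2}(J^{-1/4}+J^2N^{-1/3})$, and we take $J=\lceil2N^{4/27}\rceil$.
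\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bv}]
If $d<2$, then $nL\le K$ and the assertion on $\widehat C_L$ is trivial. Otherwise $d^2\asymp nL$, $0\le I_u\le1$, and $\|I_u-\ind_{[0,u]}\|_1=\EE|\xi_u-u|\le K/d$. The assertion follows from \eqref{eq:unbiased}, because $U$ and $V$ are uniform.

Let $f_p(x)=(p-x)_+$. If $rd^2\ge K_1$, then $Q_r(x)=\EE(\xi-x)_+$ for a variable $\xi$ with mean $r$ and variance at most $Kr/d^2$. By Jensen's inequality, and since $Q_r''$ is the density of $\xi$,
\begin{equation}\label{eq:Q}
f_r\le Q_r\le r,\qquad \|Q_r-f_r\|_1=\frac{\Var\,\xi}2\le\frac{Kr}{nL},\qquad
\|\mathcal AQ_r\|_1\le\int_0^1(xQ_r''+|Q_r'|)\,\rd x=2r.
\end{equation}
If $rd^2<K_1$, then $nrL\le K$ and $\|Q_r-f_r\|_1=r^2/2$. For $p>1/2$, we have $f_p(x)=p-x+f_r(1-x)$. Thus, in all cases, $\|Q_p\|_\infty\le Kp$ and $\|Q_p-f_p\|_1\le Kr^2\min\{1,(nrL)^{-1}\}$. By \eqref{eq:unbiased},
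\[
|\EE\widehat\theta(Q_p,Q_p)-T_C(p)|\le(\|Q_p\|_\infty+p)\|Q_p-f_p\|_1,
\]
and \eqref{eq:b} gives the bias bound.

For the variance, we compare $\alpha=\alpha_{Q_p}$ with simpler scores $\gamma_p$. Let $\gamma_r(k)=f_r\{(k+1)/(m+2)\}$ if $rd^2\ge K_1$, and let $\gamma_r=0$ otherwise. For $p>1/2$, put $\gamma_p(k)=p-k/m+\gamma_r(m-k)$, and note that $\alpha(k)=p-k/m+\alpha_{Q_r}(m-k)$. Let
\[
\widehat\theta_0=\frac1m\sum_{i=1}^m\gamma_p(R_i^X)\gamma_p(R_i^Y).
\]
In every case, $\sum_k|\nabla\gamma_p(k)|\le Kp$, and $\nabla\gamma_p(k)=0$ for $k>4mp$. By \eqref{eq:parts} and Lemma~\ref{lem:H}, the standard deviation of $\widehat\theta_0$ is at most $Kp^2\sqrt{p/m}$. If $rd^2<K_1$, then $\alpha=\gamma_p$ and we are done.

Suppose that $rd^2\ge K_1$. Jensen's inequality gives $f_r^\beta\ge\gamma_r$. Moreover, $\sum_kf_r^\beta(k)=(m+1)r^2/2$ and, by comparison with an integral, $\sum_k\gamma_r(k)\ge(m+2)r^2/2-r$. Together with Lemma~\ref{lem:coef} and \eqref{eq:Q}, this yields
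\[
\sum_k|\alpha(k)-\gamma_p(k)|\le\Gamma\|\mathcal AQ_r\|_1+(m+1)\|Q_r-f_r\|_1+r\le K\Gamma r.
\]
Both $\alpha$ and $\gamma_p$ are bounded by $K\Gamma p$. The number of $i\le m$ with $R_i^X=k$ is binomial, with a uniform spacing as its success probability, so its second moment is at most $3$. The same holds for $R_i^Y$. Minkowski's inequality therefore gives
\[
\big[\EE\{\widehat\theta(Q_p,Q_p)-\widehat\theta_0\}^2\big]^{1/2}\le K\Gamma^2pr/m.
\]
After division by $D(p)$, this is at most $K\Gamma^2L\,b_L(p)\le Ke^{L/4}b_L(p)$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorems~\ref{thm:copula} and~\ref{thm:curve}]
Here $e^L\le eN$. By Proposition~\ref{prop:bv}, the average of the $N$ copies of $\widehat\rho_L(p)$ has risk at most
\[
K\{b_L(p)+(Nnp)^{-1/2}+e^{L/4}N^{-1/2}b_L(p)\}\le K\{b_L(p)+(Nnp)^{-1/2}\}.
\]
Since $|\rho_C(p)|\le1$, truncation to $[-1,1]$ gives the bound in Theorem~\ref{thm:curve}.

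For Theorem~\ref{thm:copula}, we may assume $d\ge2$. As $\|I_u\|_\infty=\|I_u'\|_1=1$, Lemma~\ref{lem:coef} gives $\sum_k|\nabla\alpha_{I_u}(k)|\le2\Gamma$. By \eqref{eq:parts} and Lemma~\ref{lem:H}, the average $\overline C$ of the $N$ copies of $\widehat C_L$ satisfies
\[
\EE\|\overline C-\EE\overline C\|_\infty\le K\Gamma^2n^{-1/2}N^{-1/27}\le Kn^{-1/2}N^{-1/54}\le K(nL)^{-1/2}.
\]
Adding the bias proves the bounds for $C$ and $C(p,p)$.

For $\tau_C(p)$, choose from a countable dense set of copulas one whose distance to $\overline C$ is within $1/n$ of the infimum, and call it $\widetilde C$. Then $\|\widetilde C-C\|_\infty\le2\|\overline C-C\|_\infty+1/n$. With all integrals over $[0,p]^2$,
\[
\Big|\int\widetilde C\,\rd\widetilde C-\int C\,\rd C\Big|\le\Big|\int(\widetilde C-C)\,\rd\widetilde C\Big|+\Big|\int C\,\rd(\widetilde C-C)\Big|\le5\|\widetilde C-C\|_\infty.
\]
Indeed, by Fubini's theorem, the last integral is the integral, against $\rd C(u,v)$, of the mass that $\widetilde C-C$ gives to $[u,p]\times[v,p]$. Hence $\tau_{\widetilde C}(p)$ attains the stated rate.
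\end{proof}

\subsection{Copulas with indistinguishable ranks}

Let $\chi$ be either $\sin$ or $\operatorname{sign}\circ\sin$. In both cases, $\chi$ is odd, $\chi(\cdot+\pi)=-\chi$, and $\chi(\cdot+\pi/2)$ is even. We use two probability densities on $(t_*,\infty)$:
\[
\text{(I)}\quad w(t)=\frac1{4\cosh^2(t/2)},\quad t_*=-\infty;\qquad\qquad
\text{(II)}\quad w(t)=\frac{\sin^4t}{t^3\log2},\quad t_*=0.
\]
Let $W$ be the corresponding distribution function. In case (II), $W(2)\ge1-(8\log2)^{-1}>1/2$, and on $[0,2]$ we have $w(t)\asymp t$ and $W(t)\asymp t^2$. For $\omega>0$ and a word $z\in\{-1,1\}^j$, define
\[
S_z^\pm=\int_{t_*<t_1<\cdots<t_j}\prod_{i=1}^j\frac{1\pm z_i\chi(\omega t_i)}2\,w(t_i)\,\rd t_1\cdots\rd t_j.
\]
Draw $j$ points from $w$, and give a point at $t$ the label $1$ with probability $\{1\pm\chi(\omega t)\}/2$ and the label $-1$ otherwise. Then $j!\,S_z^\pm$ is the probability that the labels, read from left to right, spell $z$.

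\begin{lemma}\label{lem:words}
In case (I), for every $j\ge0$ and $0<\eta\le1$,
\[
\frac{j!}2\sum_{z\in\{-1,1\}^j}|S_z^+-S_z^-|\le\frac{(1+\eta^2)^j}{\sinh(\omega\eta)}.
\]
In case (II), $S_z^+=S_z^-$ for every word of length $j<\omega/4$.
\end{lemma}

\begin{proof}
In this proof, $w$ is given by its formula on the whole real line. In case (II) it is then an odd function, and no longer a density. Integrating over all real $t_1<\cdots<t_j$, set
\[
J_z(s)=\int\prod_{i=1}^j\frac{1+z_i\chi\{\omega(t_i+s)\}}2\,w(t_i)\,\rd\mathbf t
=\int\prod_{i=1}^j\frac{1+z_i\chi(\omega t_i)}2\,w(t_i-s)\,\rd\mathbf t.
\]
The two expressions agree because translation preserves order. The first shows that $J_z$ has period $2\pi/\omega$. The second extends $J_z$ holomorphically, to $|\operatorname{Im}s|<\pi$ in case (I) and to $\mathbb C$ in case (II). Indeed, for $\eta\ge0$ we have, respectively,
\[
|w(t\pm\mathrm i\eta)|=\frac1{2(\cosh t+\cos\eta)}\qquad\text{and}\qquad
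|w(t\pm\mathrm i\eta)|\le\frac{Ke^{4\eta}}{(1+|t|)^3}.
\]
Let $A(\eta)=\int_{\mathbb R}|w(t+\mathrm i\eta)|\,\rd t$. In the second expression for $J_z$, the products involving $\chi$ are nonnegative and sum to one over $z$. Thus $j!\sum_z|J_z(s\pm\mathrm i\eta)|\le A(\eta)^j$ for real $s$. Shifting the contour in the formula for the $\ell$th Fourier coefficient of $J_z$ gives
\begin{equation}\label{eq:fourier}
j!\sum_z|\widehat J_z(\ell)|\le A(\eta)^je^{-|\ell|\omega\eta},\qquad\ell\in\mathbb Z.
\end{equation}

In case (I), $S_z^+=J_z(0)$ and $S_z^-=J_z(\pi/\omega)$, so $S_z^+-S_z^-=2\sum_{\ell\text{ odd}}\widehat J_z(\ell)$. Also, $A(\eta)=\eta/\sin\eta\le1+\eta^2$ for $\eta\le1$. Summing \eqref{eq:fourier} over odd $\ell$ proves the claim.

In case (II), $A(\eta)\le Ke^{4\eta}$. Letting $\eta\to\infty$ in \eqref{eq:fourier} shows that $J_z$ is constant whenever $4j<\omega$. To use this, recall that the signature of a planar path of finite length is the formal series, in two noncommuting letters, whose coefficients are its iterated integrals. The signature of a concatenation is the product of the signatures, and running a path backward inverts its signature \cite{Chen}. The series $J(s)=\sum_zJ_z(s)z$ is the signature of the path on $\mathbb R$ with velocity
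\[
\tfrac12w(t)\big(1+\chi\{\omega(t+s)\},\ 1-\chi\{\omega(t+s)\}\big).
\]
At $s=\pi/(2\omega)$, this velocity is an odd function of $t$. The path then retraces itself, and $J(s)=1$. At $s=0$, the part $t>0$ has signature $S^+=\sum_zS_z^+z$. Since $w$ and $\chi$ are odd, the part $t<0$ is the path with signature $S^-=\sum_zS_z^-z$ run backward. Hence $J(0)=(S^-)^{-1}S^+$. By constancy, $(S^-)^{-1}S^+=1$ modulo words of length at least $\omega/4$. Multiplying on the left by $S^-$ completes the proof.
\end{proof}

We now turn words into copulas. In case (II), we always take $\omega>8$. Let
\[
h(t)=\int_{t_*}^t\chi(\omega y)w(y)\,\rd y.
\]
Then $h(\infty)=0$, by symmetry in case (I) and by Lemma~\ref{lem:words} with $j=1$ in case (II). For $a\in(0,1]$ and $0<x<a$, define
\[
\Lambda_\pm(x)=\frac x2\pm\frac a2h\{W^{-1}(x/a)\},\qquad\text{so that}\qquad
\Lambda_\pm'(x)=\frac{1\pm\chi\{\omega W^{-1}(x/a)\}}2\quad\text{a.e.}
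\]
Let $U$ be uniform. If $U<a$, give it the label $1$ with probability $\Lambda_\pm'(U)$ and the label $-1$ otherwise. Put
\[
V=\begin{cases}
\Lambda_\pm(U),&U<a,\ \text{label }1,\\
U-a/2,&U\ge a,\\
1-a/2+U-\Lambda_\pm(U),&U<a,\ \text{label }-1.
\end{cases}
\]
The three cases put Lebesgue measure on $[0,a/2]$, $[a/2,1-a/2]$ and $[1-a/2,1]$, respectively. Hence the distribution function $C_\pm$ of $(U,V)$ is a copula. Within each case, $V$ is nondecreasing in $U$. The rank permutation of a sample is therefore almost surely a function of its word of labels, and this function is the same for both signs.

\begin{lemma}\label{lem:tv}
Let $1\le L\le n$. Then $\TV(\PP_{n,C_+},\PP_{n,C_-})\le e^{-L}$ under either of the conditions
\[
\text{(I)}\quad na\ge L,\ \ \omega\ge4\sqrt{naL};\qquad\qquad
\text{(II)}\quad a=\min(1,2L/n),\ \ \omega\ge21L.
\]
In case (II), the distance is zero whenever $\omega>4n$. The same bounds hold for the laws of the words of labels.
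\end{lemma}

\begin{proof}
It suffices to treat the words. For both signs, the length of the word is a binomial variable $\nu$ with parameters $(n,a)$. In case (I), apply Lemma~\ref{lem:words} with $\eta=\sqrt{L/(na)}$. The distance is at most
\[
\EE(1+\eta^2)^\nu/\sinh(\omega\eta)\le e^L/\sinh(4L)\le e^{-L}.
\]
In case (II), it is at most $\PP(\nu\ge\omega/4)$. This is zero if $\omega>4n$, and under the stated condition it is at most $e^{-5L}\EE e^\nu\le e^{-5L+2(e-1)L}\le e^{-L}$.
\end{proof}

If $p\le\min(a,1/2)$, then almost surely $(U,V)\in[0,p]^2$ exactly when $U\le p$ and the label is $1$. Therefore
\begin{equation}\label{eq:values}
C_\pm(p,p)=\Lambda_\pm(p),\qquad\int_{[0,p]^2}C_\pm\,\rd C_\pm=\frac{\Lambda_\pm(p)^2}2,\qquad
T_{C_\pm}(p)=\int_0^p\Big(p\Lambda_\pm-\frac{\Lambda_\pm^2}2\Big)\rd x.
\end{equation}
The last formula follows from $T_{C_\pm}(p)=\int_0^p(p-x)(p-\Lambda_\pm)\,\rd\Lambda_\pm$ by integration by parts.

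\begin{lemma}\label{lem:pairs}
Let $1\le L\le n$. Call two copulas \emph{$L$-close} if their rank laws are within total variation distance $e^{-L}$ and, when $L=n$, are equal.
\begin{itemize}
\item[(a)] For each $p\in(0,1/2]$, there are $L$-close copulas whose values of $C(p,p)$, and of $\tau_C(p)$, differ by at least $c_p(nL)^{-1/2}$, where $c_p>0$ depends only on $p$.
\item[(b)] For each $p\in(0,1)$, there are $L$-close copulas whose values of $\rho_C(p)$ differ by at least $c\,b_L(p)$.
\end{itemize}
\end{lemma}

\begin{proof}
Take $\chi=\sin$ throughout.

(a) Let $a=1$. Use case (I) if $L<n$ and case (II) if $L=n$. Put $t_0=W^{-1}(p)$, so that $w(t_0)>0$. Two integrations by parts give
\[
h(t_0)=-\omega^{-1}w(t_0)\cos(\omega t_0)+O(\omega^{-2}).
\]
Choose $\omega\ge5\sqrt{nL}$ with $\cos(\omega t_0)=1$ and large enough for the first term to dominate. This can be done with $\omega\le K_p\sqrt{nL}$, where $K_p$ depends only on $p$. By Lemma~\ref{lem:tv}, $C_+$ and $C_-$ are $L$-close. By \eqref{eq:values}, their values of $C(p,p)$ differ by $h(t_0)$, and the numerators of $\tau_C(p)$ differ by $p\,h(t_0)/2$. This proves (a).

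If instead $V$ is drawn from the density $1+z(1-2v)$ given the label $z$, the copulas become $uv\pm h\{W^{-1}(u)\}v(1-v)$. Their ranks are generated from the word by one random mechanism, so they are also $L$-close. This justifies the remark after Theorem~\ref{thm:copula}.

(b) We choose $a$ and $t_0$ with $aW(t_0)=r$, together with a minimal frequency $\omega_0$.
\begin{itemize}
\item If $nr\ge L$, use case (I) with $t_0=1$, $a=r/W(1)\le1$ and $\omega_0=4\sqrt{naL}$.
\item If $nr<L$, use case (II) with $a=\min(1,2L/n)$, $t_0=W^{-1}(r/a)$ and $\omega_0=21L$. Here $r/a\le1/2$, so $t_0\le2$ and $t_0^2\asymp r/a\le nr/L$. This includes $L=n$.
\end{itemize}
In both cases, $r\asymp at_0^2$ and $(\omega_0t_0)^2\le KnrL$. Let $K_2$ be a large absolute constant, and let $\omega$ be the smallest number with $\omega\ge\omega_0$, $\omega t_0\ge K_2$ and $\sin(\omega t_0)=1$. Lemma~\ref{lem:tv} applies, and
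\begin{equation}\label{eq:omega}
(\omega t_0)^2\le K\max(1,nrL).
\end{equation}
Let $\Phi$ be a smooth function that vanishes at $t_0$ and at $t_*$, with exponentially decaying derivatives in case (I). Three integrations by parts give
\begin{equation}\label{eq:osc}
\Big|\int_{t_*}^{t_0}\Phi(t)\sin(\omega t)\,\rd t-\frac{\Phi'(t_0)}{\omega^2}\Big|\le\frac{2\|\Phi''\|_\infty+\|\Phi'''\|_1}{\omega^3},
\end{equation}
where the norms are taken on $(t_*,t_0)$. Write $W_0=W(t_0)$.

Suppose first that $p\le1/2$, so that $r=p$. By \eqref{eq:values} and $\Lambda_++\Lambda_-=x$,
\[
T_{C_+}(p)-T_{C_-}(p)=\int_0^p(\Lambda_+-\Lambda_-)(p-x/2)\,\rd x=a^3\int_{t_*}^{t_0}\Phi(t)\sin(\omega t)\,\rd t,
\]
where $\Phi=w\,(W_0-W)(3W_0-W)/4$. We have $|\Phi'(t_0)|=w(t_0)^2W_0/2\asymp t_0^4$. The numerator on the right of \eqref{eq:osc} is at most $Kt_0^3$. This is clear in case (I), where $\Phi$ is a fixed function. In case (II), it follows from the Leibniz rule, since $|W^{(i)}|\le Kt_0^{2-i}$ on $[0,t_0]$ for $0\le i\le4$. For large $K_2$, we conclude that
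\[
|T_{C_+}(p)-T_{C_-}(p)|\ge ca^3t_0^4\omega^{-2}\ge cp^3(\omega t_0)^{-2}.
\]

Suppose next that $p>1/2$. Keep $U$ and its label, but for $U<a$ draw $V$ uniformly on $[0,a/2]$ if the label is $1$, and uniformly on $[1-a/2,1]$ otherwise. Let $\widetilde C_\pm$ be the copula of $(1-U,V)$. The ranks are again generated from the word by one random mechanism, so these copulas are $L$-close. The conditional means of $(p-V)_+$ under the two labels differ by some $\delta\ge1/4$. As $T_{\widetilde C_\pm}(p)=\EE\{(U-r)_+(p-V)_+\}$,
\[
T_{\widetilde C_+}(p)-T_{\widetilde C_-}(p)=\delta a^2\int_{t_0}^\infty(W-W_0)\,w\sin(\omega t)\,\rd t.
\]
The integral of the same function over $(t_*,\infty)$ is $O(\omega^{-3})$ in case (I). In case (II) it is zero, because it equals
\[
\sum_{z_1\in\{-1,1\}}\big(S^+_{(z_1,1)}-S^-_{(z_1,1)}\big)-W_0h(\infty).
\]
We may thus apply \eqref{eq:osc} to $\Phi=w\,(W_0-W)$. Now $|\Phi'(t_0)|\asymp t_0^2$, and the numerator of the remainder is at most $Kt_0$. For large $K_2$, the difference is at least $ca^2t_0^2\omega^{-2}\ge cr^2(\omega t_0)^{-2}$ in absolute value.

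For both ranges of $p$, the claim follows from \eqref{eq:omega} and \eqref{eq:b}.
\end{proof}

\subsection{Lower bounds and consequences}

The next lemma shows that the observed values add nothing to the ranks in the worst case. The use of Ramsey's theorem for such a reduction is familiar from the theory of comparison algorithms \cite{MSM}.

\begin{lemma}\label{lem:twopoint}
If $\TV(\PP_{n,C}^{\otimes N},\PP_{n,C'}^{\otimes N})\le1/2$, then $\RR(\theta)\ge|\theta(C)-\theta(C')|/8$.
\end{lemma}

\begin{proof}
Regard the data as an array with $2N$ rows of length $n$, one row for each margin. Let $\psi$ be a measurable function of the array with values in $[0,1]$, and let $\epsilon>0$. We first construct random continuous margins and a $[0,1]$-valued function $\psi_0$ of the ranks such that $|\EE\psi-\EE\psi_0|\le3\epsilon$ under every copula.

For an integer array $\mathbf a$, let $\overline\psi(\mathbf a)$ be the mean of $\psi$ over the cube $\mathbf a+[0,1/2]^{2Nn}$. A set of $2Nn$ positive integers and an array of ranks determine an integer array: its $j$th row is the $j$th block of $n$ consecutive elements of the set, arranged according to the $j$th row of ranks. Color the set by the list, over all arrays of ranks, of the values of $\overline\psi$ rounded down to a multiple of $\epsilon$. There are finitely many colors. By Ramsey's theorem, for each $q\ge n$ there is a set of $2Nq$ integers all of whose subsets of size $2Nn$ have the same color. This color defines $\psi_0$.

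Split that set into consecutive blocks $a_{j1}<\cdots<a_{jq}$, $j\le2N$. Let the $j$th margin have the quantile function
\[
u\mapsto a_{jl}+\zeta_{jl}+\delta u,\qquad(l-1)/q<u\le l/q,
\]
where $\delta>0$ and the $\zeta_{jl}$ are independent and uniform on $[0,1/2]$. This function is strictly increasing, so the margin is continuous. With probability at least $1-Nn^2/q$, no row has two of its underlying uniform variables in the same interval. Given such values of the uniform variables, the data are uniform on a cube $\mathbf a+[0,1/2]^{2Nn}$ translated by at most $\delta$ in each coordinate. The conditional mean of $\psi$ is then within $4Nn\delta$ of $\overline\psi(\mathbf a)$, which is within $\epsilon$ of $\psi_0$. Taking $q$ large and $\delta$ small completes the construction.

Now let $\Delta=|\theta(C)-\theta(C')|>0$, let $\widehat\theta$ have maximal risk $R$, and put $\psi=\ind\{|\widehat\theta-\theta(C)|<\Delta/2\}$. By Markov's inequality, the two error probabilities of this test of $C$ against $C'$ sum to at most $4R/\Delta$, for any margins. Those of $\psi_0$ sum to at least $1/2$. Hence $4R/\Delta\ge1/2-6\epsilon$, and we let $\epsilon\downarrow0$.
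\end{proof}

\begin{proof}[Proof of the lower bounds in Theorems~\ref{thm:copula} and~\ref{thm:curve}]
For $L=\min\{n,\log(eN)\}$, the $N$-fold products of the rank laws of two $L$-close copulas are within total variation distance $1/e$. Lemmas~\ref{lem:pairs} and~\ref{lem:twopoint} thus give all the lower bounds in Theorem~\ref{thm:copula}, as well as $\RR\{\rho(p)\}\ge c\,b_L(p)$.

For the remaining term, let $C^\lambda$ have the mass distribution of $M$ outside $[0,p]^2$. Inside this square, let it spread mass $\lambda p$ uniformly on the diagonal and mass $(1-\lambda)p$ uniformly on the antidiagonal. Then $T_{C^\lambda}(p)=(1+\lambda)p^3/6$. The chi-square divergence of $C^{1/2+\delta}$ from $C^{1/2}$ is $4p\delta^2$. For $\delta=\min\{1,(Nnp)^{-1/2}\}/4$, the Kullback--Leibler divergence between the laws of all $Nn$ observations is at most $1/4$. Pinsker's inequality and Lemma~\ref{lem:twopoint} give $\RR\{\rho(p)\}\ge c\delta$. The criterion for consistency follows because $L\le N$.
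\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:id}]
(a) Use case (II) with $\chi=\operatorname{sign}\circ\sin$, $a=1$ and $\omega=5n$. By Lemma~\ref{lem:tv}, the rank laws of $C_+$ and $C_-$ are equal. For $x\le W(\pi/\omega)$, we have $\Lambda_+(x)=x$ and $\Lambda_-(x)=0$. Thus, on the event $U\le W(\pi/\omega)$, we have $V=U$ under $C_+$ and $V\ge1/2$ under $C_-$. Since $(\sin t/t)^4\ge0.9$ for $0<t\le\pi/15$,
\[
W(\pi/\omega)\ge\frac{0.9\,\pi^2}{50n^2\log2}>\frac1{4n^2}.
\]

(b) The lower bound is Lemma~\ref{lem:pairs}(b) with $L=n$; it is trivial for $p=1$. For the upper bound, combine Lemma~\ref{lem:twopoint} with Theorem~\ref{thm:curve} and let $N\to\infty$.

(c) For the lower bound, apply Lemma~\ref{lem:pairs}(a) with $p=1/2$ and $L=\min\{n,\log(e/\epsilon)\}$. For the upper bound, combine Lemma~\ref{lem:twopoint} with Theorem~\ref{thm:copula}, taking $N=\lfloor1/(2\epsilon)\rfloor$ if $\epsilon>0$ and any $N\ge e^n$ if $\epsilon=0$.
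\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bias}]
(a) The upper bounds follow from Proposition~\ref{prop:bv} with $L=n$. A rank estimator has the same mean under two copulas with the same rank law. The lower bounds therefore follow from Theorem~\ref{thm:id}(b) and from Theorem~\ref{thm:id}(c) with $\epsilon=0$.

(b) For the upper bound, take $L=1+\log(np)$ in Proposition~\ref{prop:bv}; then $e^{L/4}b_L(p)\le K(np)^{-3/4}$. Conversely, suppose that a rank estimator has worst-case bias $\beta$ and variance at most $\kappa/(np)$. Averaging it over $N$ samples and applying Theorem~\ref{thm:curve} gives
\[
\beta\ge\frac{c}{np\log(eN)}-\Big(\frac{\kappa}{Nnp}\Big)^{1/2}.
\]
Take $N=\lceil\kappa'(np)^2\rceil$. If $\kappa'$ is large enough in terms of $\kappa$, the second term is at most half of the first, uniformly over $np\ge2$. This gives the lower bound.
\end{proof}

\end{document}
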